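\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{convention}{Convention}

\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Del}{\operatorname{Del}}
\newcommand{\BSC}{\operatorname{BSC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\keep}{\mathsf{K}}
\newcommand{\drop}{\mathsf{D}}

\begin{document}

\title{A Short Proof of the Deletion--Poisson Capacity Equivalence in the
High-Deletion Regime via Output Editing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aghajan and Duman recently proved that the binary deletion channel and the
Poisson-repetition channel have the same capacity per received bit in the
limit where received bits are rare. They obtained the same limit for the
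binomial-repetition channel with any fixed number of trials. We give a
shorter proof of this theorem. The outputs of two repetition channels are
coupled, and the entropy of the instructions that edit one output into the
other is bounded by a single use of Gibbs' inequality. Together with the
inequality of Mitzenmacher and Drinea, which we reprove in a few lines,
this squeezes the normalized capacities around one constant. The existence
of the limits comes out of the same step. As the deletion probability $d$
tends to one, the normalized deletion capacity is within
$O((1-d)\log\frac{1}{1-d})$ of its limit. The proof also applies when every
channel is followed by the same binary symmetric channel.
\end{abstract}

\begin{IEEEkeywords}
Deletion channel, repetition channels, synchronization errors, coupling,
edit distance.
\end{IEEEkeywords}

\section{Introduction}

The binary deletion channel $\Del(d)$ drops each transmitted bit
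independently with probability $d$ and closes up the gaps, so the receiver
cannot tell where the remaining bits came from. Dobrushin
\cite{dobrushin} expressed its capacity $C(\Del(d))$ as a limit of
finite-block mutual informations, but no closed form is known. The
available bounds are surveyed in \cite{overview}, and recent
computer-assisted bounds appear in \cite{soysal,papailiopoulos}.

When $d$ is near one, the quantity of interest is the capacity per received
bit, $C(\Del(d))/(1-d)$. Fertonani and Duman \cite{fertonani} bounded it
from above by giving side information to the receiver. Dalai \cite{dalai}
showed that it converges as $d\to1$, and Rahmati and Duman \cite{rahmati}
showed that it is nonincreasing in $d$.

Lower bounds in this regime come from the Poisson-repetition channel, which
outputs a $\Pois(\lambda)$ number of copies of each input bit.
Mitzenmacher and Drinea \cite{md} proved that
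\begin{align}\label{eq:MD}
\frac{C(\Pois(\lambda))}{\lambda}\leq\frac{C(\Del(d))}{1-d},
\qquad \lambda>0,\quad 0\leq d<1.
\end{align}
They showed that the left side can be made at least $0.1185$, a value later
raised to $0.1221$ in \cite{rubinstein}. They also asked how much is lost
in \eqref{eq:MD} as $d\to1$.

Aghajan and Duman \cite{ad} showed that nothing is lost, provided that
$\lambda$ may tend to zero. Their asymptotic theorem
\cite[Theorem~2 and Lemma~2]{ad} states that, for every fixed integer
$m\geq1$,
\begin{align}\label{eq:AD}
\lim_{p\to0}\frac{C(\Bin(m,p))}{mp}
&=\lim_{\lambda\to0}\frac{C(\Pois(\lambda))}{\lambda}\nonumber\\
&=\sup_{\lambda>0}\frac{C(\Pois(\lambda))}{\lambda},
\end{align}
where the $\Bin(m,p)$ channel outputs a binomial number of copies of each
bit. The deletion channel is the case $m=1$, $p=1-d$.

The proof in \cite{ad}, which is the only earlier one we know of, first
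establishes the Poisson limit from a scaling relation and a monotonicity
property. It then constructs a repetition stage that turns the binomial
channel exactly into a Poisson channel, and verifies this with generating
functions. Data processing gives one inequality. For the other, the counts
used by the added stage are revealed to the receiver, and their entropy is
shown to vanish by dominated convergence.

In this paper, we prove \eqref{eq:AD} without converting one channel into
the other. We run the two channels side by side, with the same mean and
with coupled repetition counts. When $p$ is small, their outputs differ in
only a small fraction of their symbols, so either output can be described
cheaply given the other. This compares the capacities in both directions at
once. For $m=1$, it reverses \eqref{eq:MD} at $\lambda=1-d$ up to an
explicit error, and \eqref{eq:AD} follows by a squeeze. The exact cascade,
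the generating functions, the dominated-convergence lemma, and the separate
treatment of the Poisson limit are all unnecessary. Apart from elementary
probability and information inequalities, the proof relies only on
Dobrushin's theorem. It also gives explicit error terms, and it covers
channels with substitution errors, for which the cascade is not available.

The individual ideas have precedents. Like \cite{ad}, we bound a difference
of mutual informations by the entropy of side information, a standard
device for deletion channels \cite{fertonani,dalai}. Describing a string by
its edits is the basis of file synchronization \cite{wang}, and the
continuity of entropy under a small density of edits is known for
stationary processes \cite{dkl}. Our coupling is of the kind long used in
Poisson approximation \cite{hodges,steele}. Our contribution is to combine
these into a short proof of \eqref{eq:AD}.

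Section~\ref{sec:del} states the results for repetition channels, and
Section~\ref{sec:bsc} adds substitution errors. The corresponding proofs
are in Sections~\ref{sec:proofs} and~\ref{sec:proofsbsc}.
Section~\ref{sec:conclusion} concludes. The whole proof of \eqref{eq:AD}
is contained in Sections~\ref{sec:pfbefore}--\ref{sec:pflimit}.

\section{Deletion Channels}\label{sec:del}

We first fix the channel model and then state two lemmas, from which the
main theorem follows. Logarithms are to base two.

\begin{definition}[$Q$-Repetition Channel]
A \emph{repetition distribution} is a distribution $Q$ on the nonnegative
integers whose mean $\mu_Q$ is finite and positive. On input
$X^n\in\{0,1\}^n$, the $Q$-repetition channel draws i.i.d.\ counts
$N_1,\ldots,N_n\sim Q$, independently of $X^n$. Its output $Y$ consists of
$N_1$ copies of $X_1$, then $N_2$ copies of $X_2$, and so on.
\end{definition}

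\begin{convention}
We write $C(Q)$ for the capacity of this channel, and set
\begin{align*}
c(Q)=\frac{C(Q)}{\mu_Q},
\qquad
L=\sup_{\lambda>0}c(\Pois(\lambda)).
\end{align*}
Thus $C(\Del(d))/(1-d)=c(\Ber(1-d))$.
\end{convention}

We use Dobrushin's theorem \cite{dobrushin} in the following form; see also
\cite[Theorem~3]{overview}. Suppose that a channel independently replaces
each input bit by a random binary word, whose law depends only on that bit
and whose expected length is finite and positive, and concatenates these
words. Then its capacity is $\lim_n\frac1n\max_{P_{X^n}}I(X^n;Y)$. In
particular,
\begin{align}\label{eq:dob}
C(Q)=\lim_{n\to\infty}\frac{I_n(Q)}{n},
\qquad
I_n(Q):=\max_{P_{X^n}}I(X^n;Y),
\end{align}
where we put $I_0(Q)=0$.

\subsection{Repetition before the Channel}

The first lemma is the principle behind \eqref{eq:MD}. It is due to
Mitzenmacher and Drinea \cite{md} for Poisson repetition, and to Aghajan
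and Duman \cite[Lemma~1]{ad} for general $P$ with finite variance. Both
papers argue by constructing codes. We give a brief proof based on mutual
information, which needs no variance assumption.

\begin{lemma}\label{lem:before}
Let $P$ and $Q$ be repetition distributions. Let $Q'$ be the law of
$B_1+\cdots+B_A$, where $A\sim P$ and $B_1,B_2,\ldots\sim Q$ are
independent. Then $C(Q')\leq\mu_PC(Q)$, that is, $c(Q')\leq c(Q)$.
\end{lemma}

For $0<t\leq1$, the choice $P=\Pois(\lambda/t)$ and $Q=\Ber(t)$ gives
$Q'=\Pois(\lambda)$, by Poisson thinning. Taking the supremum over
$\lambda$, we recover \eqref{eq:MD} in the form
\begin{align}\label{eq:Llower}
L\leq c(\Ber(t)),\qquad 0<t\leq1.
\end{align}
The case $t=1$ is the noiseless channel, so $L\leq1$.

\subsection{Editing the Channel Output}

The second lemma says that altering a small fraction of the received
symbols has a small effect on the capacity per received symbol. For
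$0<\delta<1/4$, define
\begin{align*}
\eta(\delta)=\delta\log\frac1\delta+\log\frac1{1-4\delta}.
\end{align*}
As $\delta\to0$, we have
$\eta(\delta)=\delta\log(1/\delta)+O(\delta)\to0$.

\begin{lemma}[Editing Bound]\label{lem:edit}
Let $Q$ and $Q'$ be repetition distributions, and let $0<\delta<1/4$.
Suppose that there are jointly distributed $N\sim Q$ and $N'\sim Q'$ with
$\E|N-N'|\leq\delta\mu_Q$. Then
\begin{align*}
|C(Q)-C(Q')|\leq\mu_Q\,\eta(\delta).
\end{align*}
\end{lemma}

The factor $\mu_Q$ is what makes the lemma useful at high deletion
probabilities. It appears because the editing instructions spend nothing on
input positions that are absent from both outputs.

\subsection{The High-Deletion Limit}

We can now state \eqref{eq:AD} with explicit error terms.

\begin{theorem}[Asymptotic Equivalence]\label{thm:main}
For $0<t<1/4$, we have
\begin{align}\label{eq:chain}
c(\Pois(t))\leq L\leq c(\Ber(t))\leq c(\Pois(t))+\eta(t).
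\end{align}
For every integer $m\geq1$ and $0<p<1/(4m)$, we have
\begin{align}\label{eq:binrate}
\bigl|c(\Bin(m,p))-L\bigr|\leq\eta(p)+\eta(mp).
\end{align}
Consequently, for every fixed $m\geq1$,
\begin{align*}
\lim_{p\to0}\frac{C(\Bin(m,p))}{mp}
&=\lim_{\lambda\to0}\frac{C(\Pois(\lambda))}{\lambda}\\
&=\lim_{d\to1}\frac{C(\Del(d))}{1-d}=L.
\end{align*}
\end{theorem}

For the deletion channel, \eqref{eq:chain} gives
\begin{align*}
0\leq\frac{C(\Del(d))}{1-d}-L\leq\eta(1-d),
\qquad \frac34<d<1.
\end{align*}

\subsection{Finite Deletion Probabilities}

The other result highlighted in \cite{ad} improves \eqref{eq:MD} at a fixed
$d$. It is not needed for Theorem~\ref{thm:main}. We include it because the
coupling that we use there also proves it in a few lines.

\begin{theorem}[{\cite[Theorem~1 and Corollary~4]{ad}}]\label{thm:finite}
Let $m\geq1$ be an integer, $\lambda>0$, and
$1-e^{-\lambda/m}\leq p\leq1$. For any input distribution, the outputs $Y$
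and $Z$ of the $\Bin(m,p)$ and $\Pois(\lambda)$ channels satisfy
$I(X^n;Y)\geq I(X^n;Z)$. Moreover, for $0\leq d\leq1-p$,
\begin{align}\label{eq:finite}
\frac{C(\Del(d))}{1-d}\geq\frac{C(\Bin(m,p))}{mp}
\geq\frac{C(\Pois(\lambda))}{mp}.
\end{align}
\end{theorem}

\section{Deletion Channels with Substitution Errors}\label{sec:bsc}

Let $Q+\BSC(\epsilon)$ be the channel that flips each output bit of the
$Q$-repetition channel independently with probability $\epsilon$. The
analogue of \eqref{eq:MD} for these channels is
\cite[Corollary~7]{ad}. As observed there, a repetition stage placed after
the flips does not preserve the model, since it duplicates the noise along
with the bits. Our argument has no such stage, and it gives the matching
upper bound in the limit.

\begin{theorem}\label{thm:bsc}
Fix $0\leq\epsilon\leq1/2$. Theorem~\ref{thm:main} remains true when every
channel in it, including those in the definition of $L$, is followed by a
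$\BSC(\epsilon)$. In particular,
\begin{align*}
\lim_{d\to1}&\frac{C(\Del(d)+\BSC(\epsilon))}{1-d}\\
&=\lim_{\lambda\to0}\frac{C(\Pois(\lambda)+\BSC(\epsilon))}{\lambda}.
\end{align*}
\end{theorem}

\section{Proofs of the Deletion Channel Results}\label{sec:proofs}

\subsection{Proof for Repetition before the Channel}\label{sec:pfbefore}

We reveal the first-stage counts to the receiver. Related arguments for the
deletion channel appear in \cite{rahmati} and \cite[Section~8]{soysal}.

\begin{proof}[Proof of Lemma~\ref{lem:before}]
Fix $R>C(Q)$. By \eqref{eq:dob}, there is a constant $K$ such that
$I_k(Q)\leq Rk+K$ for all $k\geq0$.

Generate the output $Z$ of the $Q'$ channel by replacing each $X_i$ with
$A_i$ copies, where the $A_i\sim P$ are i.i.d.\ and independent of $X^n$,
and sending the resulting word through the $Q$ channel. Given $A^n$, this
word is a function of $X^n$ and has the fixed length $A_1+\cdots+A_n$.
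Hence
\begin{align*}
I(X^n;Z)&\leq I(X^n;Z,A^n)=I(X^n;Z\mid A^n)\\
&\leq\E\bigl[I_{A_1+\cdots+A_n}(Q)\bigr]\leq Rn\mu_P+K.
\end{align*}
By \eqref{eq:dob}, $C(Q')\leq R\mu_P$. Let $R\downarrow C(Q)$, and note
that $\mu_{Q'}=\mu_P\mu_Q$.
\end{proof}

\subsection{Proof for Editing the Channel Output}

A \emph{script} is a finite word over the alphabet $\{\keep,\drop,0,1\}$.
It acts on a binary word from left to right: $\keep$ copies the next unread
symbol, $\drop$ discards it, and $0$ or $1$ writes that bit without
reading. For example, the script $\keep\drop1\keep$ turns $000$ into $010$.

\begin{proof}[Proof of Lemma~\ref{lem:edit}]
Fix an input $X^n$. Let $(N_i,N_i')$ be i.i.d.\ copies of $(N,N')$,
independent of $X^n$. Let $Y$ and $Z$ be the outputs produced by the counts
$N_i$ and $N_i'$, respectively.

For $i=1,\ldots,n$, write $\min(N_i,N_i')$ letters $\keep$, followed by
$|N_i-N_i'|$ letters equal to $\drop$ if $N_i'>N_i$ and to $X_i$ otherwise.
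This block turns $N_i'$ copies of $X_i$ into $N_i$ copies. The
concatenation $S$ of the blocks, without separators, is therefore a script
that turns $Z$ into $Y$. Since $Y$ is a function of $(Z,S)$,
\begin{align}\label{eq:genie}
I(X^n;Y)\leq I(X^n;Z,S)\leq I(X^n;Z)+H(S).
\end{align}

To bound $H(S)$, consider drawing letters independently until a stop symbol
appears, where $\keep$ has probability $1-4\delta$ and each of $\drop$,
$0$, $1$, and stop has probability $\delta$. This defines a distribution on
scripts,
\begin{align*}
q(s)=(1-4\delta)^{a(s)}\,\delta^{\,b(s)+1},
\end{align*}
where $a(s)$ counts the letters $\keep$ in $s$ and $b(s)$ counts the other
letters. By construction, $\E[a(S)]\leq n\mu_Q$ and
$\E[b(S)]\leq n\delta\mu_Q$. Gibbs' inequality gives
\begin{align}\label{eq:gibbs}
H(S)\leq\E\Bigl[\log\frac1{q(S)}\Bigr]
\leq n\mu_Q\,\eta(\delta)+\log\frac1\delta.
\end{align}
Substitute this into \eqref{eq:genie}, maximize over the input, divide by
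$n$, and use \eqref{eq:dob}. This gives
$C(Q)\leq C(Q')+\mu_Q\eta(\delta)$. The analogous script that turns $Y$
into $Z$ has the same values of $a$ and $b$, so it gives the same bound
with $C(Q)$ and $C(Q')$ exchanged.
\end{proof}

\subsection{Proof of the High-Deletion Limit}\label{sec:pflimit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0<p<1/4$ and $T\sim\Pois(p)$. The event $\{T\geq1\}$ has probability
$1-e^{-p}\leq p$. Enlarge it to an event of probability $p$, and let
$B\sim\Ber(p)$ be the indicator of the larger event. Then $\min(B,T)$ is
the indicator of $\{T\geq1\}$, so
\begin{align*}
\E|B-T|&=\E[B]+\E[T]-2\,\E[\min(B,T)]\\
&=2(p-1+e^{-p})\leq p^2.
\end{align*}
Adding $m$ independent copies of $(B,T)$ gives $N\sim\Bin(m,p)$ and
$N'\sim\Pois(mp)$ with $\E|N-N'|\leq p\cdot mp$. Both have mean $mp$, so
Lemma~\ref{lem:edit} with $\delta=p$ yields
\begin{align}\label{eq:close}
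\bigl|c(\Bin(m,p))-c(\Pois(mp))\bigr|\leq\eta(p).
\end{align}

The three inequalities in \eqref{eq:chain} are now, in order, the
definition of $L$, the bound \eqref{eq:Llower}, and the case $m=1$ of
\eqref{eq:close}. They show that both $c(\Pois(t))$ and $c(\Ber(t))$ are
within $\eta(t)$ of $L$. Taking $t=mp$ and using \eqref{eq:close} again
gives \eqref{eq:binrate}. The limits follow because $\eta(t)\to0$ as
$t\to0$.
\end{proof}

\subsection{Proof for Finite Deletion Probabilities}

The cascade below is the one in \cite{ad}. Reading it off a coupling
removes the need to compute the law of its second stage.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $T\sim\Pois(\lambda/m)$. Since $\Pr(T\geq1)\leq p$, we can again choose
$B\sim\Ber(p)$ so that $T=0$ whenever $B=0$. Let $G$ be the conditional law
of $T$ given $B=1$, and take $m$ independent copies $(B_j,T_j)$ of $(B,T)$.
Given the $B_j$, the variable $\sum_jT_j\sim\Pois(\lambda)$ is a sum of
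$\sum_jB_j\sim\Bin(m,p)$ independent variables with law $G$.

Thus, passing $Y$ through the $G$-repetition channel produces the output of
the $\Pois(\lambda)$ channel. Data processing gives
$I(X^n;Y)\geq I(X^n;Z)$, and \eqref{eq:dob} gives the second inequality in
\eqref{eq:finite}. The first is Lemma~\ref{lem:before} with
$P=\Bin(m,p/(1-d))$ and $Q=\Ber(1-d)$, for which $Q'=\Bin(m,p)$.
\end{proof}

\section{Proof of the Result with Substitution Errors}
\label{sec:proofsbsc}

\begin{proof}[Proof of Theorem~\ref{thm:bsc}]
The proof of Theorem~\ref{thm:main} uses the channels only through
Lemmas~\ref{lem:before} and~\ref{lem:edit}, so it suffices to extend these.
Dobrushin's theorem applies to $Q+\BSC(\epsilon)$. Also, $P$-repetition
followed by $Q+\BSC(\epsilon)$ is the channel $Q'+\BSC(\epsilon)$. The
proof of Lemma~\ref{lem:before} is therefore unchanged, and the case $t=1$
of \eqref{eq:Llower} still gives $L\leq1$.

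For Lemma~\ref{lem:edit}, let the two channels share their noise. Put
$W_{i,j}=X_i\oplus E_{i,j}$ for $j\geq1$, where the
$E_{i,j}\sim\Ber(\epsilon)$ are i.i.d.\ and independent of the input and
the counts. Position $i$ contributes the first $N_i$ bits of
$W_{i,1},W_{i,2},\ldots$ to $Y$, and the first $N_i'$ bits to $Z$. Each
output then has the correct conditional law given $X^n$.

Form the script as before, except that when $N_i>N_i'$ the written bits are
$W_{i,N_i'+1},\ldots,W_{i,N_i}$. This script turns $Z$ into $Y$, and the
values of $a$ and $b$ are unchanged. Hence \eqref{eq:genie} and
\eqref{eq:gibbs} still hold, and the opposite direction is symmetric.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

We derived the asymptotic equivalence of the deletion, binomial-repetition,
and Poisson-repetition capacities from one entropy estimate and the
Mitzenmacher--Drinea inequality. The argument gives explicit error terms
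and is unaffected by independent substitution errors.

The leading term of $\eta$ in Lemma~\ref{lem:edit} cannot be reduced.
Indeed, for $N=1$ and $N'\sim\Ber(1-\delta)$, the capacity difference is
$1-C(\Del(\delta))=(1+o(1))\,\delta\log(1/\delta)$ as $\delta\to0$
\cite{kms}. We do not know whether the rate of convergence in
Theorem~\ref{thm:main} is the true one. Our argument also does not decide
whether the supremum $L$ is attained at some $\lambda>0$.

\end{document}
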